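# Identifying neural fields with random kernels or spherical cortices from one scalar recording

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse problem for a neural field that is stimulated through one channel and observed through one sensor, in a single trial of arbitrarily short duration. The cortex, synaptic kernel, firing rate, background input and initial condition are all unknown. We assume that the firing rate is an analytic sigmoid, that the background input is smooth in time, and that the known time course of the stimulus is continuous but nowhere $C^1$, like a Brownian path. Within a class of fields satisfying two nondegeneracy conditions, the noise-free recording determines all these unknowns, up to a relabelling of the cortex and a change of units. Both conditions hold almost surely for Hölder kernels given by a complete tensor-product expansion whose coefficients are independent and have densities. For such priors, the posterior of any invariant quantity is almost surely consistent under noisy sampling. When the kernel is a prescribed mixture of heat kernels on an unknown closed surface, stimulated and recorded at one point, we prove that every cortex with the topology of a sphere is determined up to isometry. This fails for the torus.

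## 1. Introduction

An experiment on a living cortex returns a few time series, whereas a model of that cortex is specified by functions of several spatial variables. Neural field equations [3] are the standard macroscopic models in which this mismatch can be studied.

Avitabile, Cavallini, Dubinkina and Lord [1] proved that neural fields are well posed when the kernel, firing rate, input and initial condition are simultaneously random. Their stated purpose was to prepare a Bayesian treatment of forward and inverse problems, and the forward problem is taken up in [2]. The inverse problem depends on a more basic question: does a recording carry enough information to determine these data? This paper answers the question for the smallest possible experiment, which has one stimulus, one sensor and one trial.

### Model, and unknown data

We consider, for $x\in D$ and $t\in J=[0,T]$,

$$
\begin{aligned}
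&\partial_t u(x,t)=-u(x,t)+\int_D w(x,x')f(u(x',t))\,d\mu(x')+g(x,t)+s(t)b(x),\\
&u(x,0)=v(x),\qquad y(t)=\int_D u(x,t)\,dc(x).
\end{aligned}\tag{1.1}
$$

Here $u$ is the voltage on the cortex $D$, $w$ is the synaptic kernel, $f$ the firing rate, and $g$ a background input. The stimulus has a fixed spatial profile $b$ and a scalar time course $s$. The sensor $c$ is a signed measure, such as a point mass or an EEG lead field. The experimenter knows only the two scalar functions $s$ and $y$.

Existing methods for reconstructing a neural field kernel use spatially resolved activity [4, 5]. Work with few measurements estimates the state, or finitely many parameters, in a reduced or discretised model [6, 7].

For finite recurrent networks, Albertini and Sontag [8] showed that the responses to all inputs determine the weights. They assume a known activation function, and genericity conditions under which every neuron receives the input directly. Related results for feedforward and acyclic networks are in [9, 10, 11]. In (1.1) there is a continuum of hidden units, and $b$ may vanish outside an arbitrarily small patch.

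Recovering $D$ is a nonlinear version of Kac's question about the shape of a drum [12]. Nonlinearity is known to help in geometric inverse problems for wave equations [14], even with a receiver at a single point [15]. Those results vary the sources over an open region, whereas here there is only one spatial profile.

### A motivating example

Suppose first that $f(u)=u$. Choose $\varphi,\psi\in C(D)$ with $\int\varphi\,dc=\int\psi b\,d\mu=\int\psi\varphi\,d\mu=0$, and set

$$Sz=z+\varphi\int_D\psi z\,d\mu .$$

The operator $S$ is invertible, and it preserves $b$ and $c$. If $W$ is the integral operator with kernel $w$, the data $(SWS^{-1},Sg,Sv)$ give the same recording as $(W,g,v)$ for every stimulus. Since $S$ mixes the voltages at different points, the spatial organisation of a linear field is lost.

Restricting to geometric kernels does not remove the difficulty. Let $w$ be a heat kernel, let $g=v=0$, and stimulate and record at a point $p$. A linear field then reveals only the spectral measure of the Laplacian at $p$, and there are non-congruent planar drums for which these measures agree [13].

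A sigmoid behaves differently. A large displacement of the voltage in a direction $\varphi$ saturates the firing rate, so that the tissue delivers to itself an input proportional to $W\operatorname{sgn}\varphi$. This input acts as a new stimulation channel, and the construction can be repeated. We show that the response to one rough stimulus, however weak, encodes the responses to all these virtual channels.

### Summary of main results

Throughout, $f$ is an analytic sigmoid, $g$ is smooth in time, $s$ is continuous and nowhere $C^1$, and $T>0$ is arbitrary.

1. We introduce two nondegeneracy conditions, *separation* and *observability*. Two fields that satisfy them and give the same recording have the same kernel, firing rate, background input, initial condition and hidden activity, up to a homeomorphism of their cortices and a change of units (Theorem 4.3).

2. Both conditions hold almost surely for the random kernels of Hypothesis 5.1, whatever the nonzero $b$ and $c$ (Theorem 5.2). For such priors, and for almost every realisation, noisy samples of the recording give a consistent posterior for every invariant quantity of interest (Corollary 5.3).

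3. For prescribed mixtures of heat kernels on closed surfaces, with stimulus and sensor at one point, the recording determines *every* Riemannian metric on the sphere up to isometry (Theorem 6.2). This is the topology usually assigned to a cortical hemisphere. Surfaces of any other topology are determined if they have no local symmetry at the electrode. A flat torus and a flat Klein bottle can give the same recording (Example 6.6).

These are uniqueness and consistency results. We do not prove stability estimates or rates of convergence.

Several ingredients have precedents. Single inputs that distinguish finite-dimensional analytic systems go back to Sussmann [16], and our use of roughness is an elementary relative of the pathwise Doob–Meyer principle [17]. Saturation arguments come from control theory [18, 19], and Fourier analysis of sigmoidal superpositions from approximation theory [20]. The link between algebras invariant under the Laplacian and equidistant partitions was developed by Mendes and Radeschi [21]. The relation between discrete equidistant partitions and coverings is studied in [22]. We prove the versions needed here.

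### Overview

Section 2 fixes notation, and Section 3 states the problem and the hypotheses. The general uniqueness theorem is proved in Section 4. Section 5 treats random kernels, and Section 6 the shape of the cortex. We conclude in Section 7. Two auxiliary proofs are deferred to the appendix.

## 2. Mathematical setting and notation

We set $\mathbb R_*=\mathbb R\setminus\{0\}$ and $\operatorname{sgn}0=0$. For a compact metric space $D$, we identify $C(D)^*$ with the finite signed Borel measures on $D$. The support of a signed measure $\kappa$ is that of $|\kappa|$, and $\Psi_\#\kappa$ is the image of $\kappa$ under a map $\Psi$.

Given a finite measure $\mu$ on $D$, kernels belong to $\mathbb W=C(D,L^1(D,\mu))$, as in [1]. The operator

$$W\psi(x)=\int_Dw(x,x')\psi(x')\,d\mu(x')$$

maps bounded Borel functions into $C(D)$. For $\ell\in C(D)^*$, we write $\ell W$ for the finite measure with $\mu$-density $\int w(x,\cdot)\,d\ell(x)$. Thus $\ell(W\psi)=\int\psi\,d(\ell W)$ for every bounded Borel $\psi$. We abbreviate $\delta_xW=w(x,\cdot)\mu$ to $W_x$.

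A map between Banach spaces is *analytic* if it is locally the sum of a norm-convergent power series. Analyticity is preserved by differentiation, composition and continuous bilinear products. If $f$ is real-analytic on $\mathbb R$, then $z\mapsto f\circ z$ is analytic on $C(D)$, by the Cauchy estimates on compact intervals.

## 3. Inverse problem with one stimulus and one sensor

### 3.1. Hypotheses on the data

**Hypothesis 3.1 (Cortex and data).** The cortex $D$ is a compact connected metric space with more than one point, and $\mu$ is a finite Borel measure with support $D$. Further, $w\in\mathbb W$, $g\in C^\infty(J,C(D))$, $v,b\in C(D)$ and $c\in C(D)^*$.

**Hypothesis 3.2 (Firing rate).** The function $f$ is real-analytic on $\mathbb R$, its derivative is bounded and integrable, and $f(\pm\infty)=\pm1$.

Any two distinct limits can be reduced to $\pm1$ by multiplying $w$ by a constant and adding a multiple of $W1$ to $g$. The last condition therefore only fixes the unit of firing rate. In particular, logistic rates of any steepness and threshold are covered.

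**Hypothesis 3.3 (Rough stimulus).** The function $s\in C(J)$ is not continuously differentiable on any open subinterval of $J$.

Almost every Brownian or Ornstein–Uhlenbeck path has this property.

These three hypotheses are in force from now on, and we call $(D,\mu,w,f,g,v,b,c)$ a *field*. By the Picard–Lindelöf theorem, (1.1) has a unique solution $u\in C^1(J,C(D))$.

Some roughness and some rigidity are both needed. If $s$ were smooth, any kernel and any nonzero sensor could reproduce $y$ through a suitable choice of $g$ and $v$. If $f$ were merely smooth, it could be altered outside the range of $u$.

**Problem 3.4 (Identification).** Two fields, the second marked by tildes, receive the same $s$ and satisfy $y=\tilde y$ on $J$. How are they related?

**Definition 3.5 (Equivalence).** The fields are *equivalent* if there are a homeomorphism $\Psi:D\to\tilde D$ and constants $\lambda\ne0$, $\beta\in\mathbb R$ such that, for all $x\in D$, $r\in\mathbb R$ and $t\in J$,

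$$
\begin{gathered}
\tilde W_{\Psi x}=|\lambda|\,\Psi_\#W_x,\qquad \tilde f(\lambda r+\beta)=\operatorname{sgn}(\lambda)f(r),\\
\tilde b\circ\Psi=\lambda b,\qquad \tilde g(t)\circ\Psi=\lambda g(t)+\beta,\qquad \tilde v\circ\Psi=\lambda v+\beta .
\end{gathered}
$$

Equivalent fields satisfy $\tilde u(t)\circ\Psi=\lambda u(t)+\beta$ for every stimulus. They describe the same tissue, with its points renamed and its voltage expressed on another scale.

**Definition 3.6 (Separation and observability).** Let $\mathcal S$ be the smallest linear subspace of $C(D)$ that contains $b$, and contains $W\operatorname{sgn}\varphi$ whenever it contains $\varphi$.

1. The field is *separated* if, for all $x\neq x'$ in $D$, the functionals $\delta_x$ and $\delta_{x'}$ are linearly independent on $\mathcal S$.
2. The field is *observable* if $D$ is the only closed set $E$ that contains $\operatorname{supp}(cW)$ and contains $\operatorname{supp}W_x$ for all $x\in E$.

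Separation says that the virtual channels tell any two points apart. Observability says that the whole cortex is connected to the sensor by chains of synapses. Neither condition involves $f$, $g$ or $v$, and neither changes when $w$ is multiplied by a nonzero constant.

### 3.2. The doubled field

We treat the two fields as one equation on the disjoint union $K=D\sqcup\tilde D$. On $K$, we use $b$ and $g$ for the functions obtained by joining the data of the two fields, and $W$ for the block-diagonal synaptic operator. We let $F(z)$ equal $f\circ z$ on $D$ and $\tilde f\circ z$ on $\tilde D$. Then $U=(u,\tilde u)$ solves

$$U'=N(t,U)+s(t)b,\qquad N(t,z)=-z+WF(z)+g(t),\tag{3.1}$$

in $\mathbb X=C(K)$.

Define $\mathcal S_K\subset\mathbb X$ as in Definition 3.6. Its restriction to $D$ is exactly $\mathcal S$. Indeed, both this restriction and the space $\{\varphi\in\mathbb X:\varphi|_D\in\mathcal S\}$ contain the respective stimulus profile and are closed under $\varphi\mapsto W\operatorname{sgn}\varphi$, so minimality gives both inclusions. Likewise, its restriction to $\tilde D$ is $\tilde{\mathcal S}$.

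## 4. Uniqueness for separated and observable fields

We first show that a linear relation which holds along one trajectory persists in every virtual direction. This step requires neither separation nor observability.

**Theorem 4.1 (Virtual stimuli).** Let $\ell\in\mathbb X^*$, and suppose that $\ell(U(t))$ is constant on $J$. Then, for all $\varphi\in\mathcal S_K$ and $t\in J$,

$$\ell(\varphi)=0,\qquad \int_KF(U(t)+\varphi)\,d(\ell W)=\int_KF(U(t))\,d(\ell W).$$

*Proof.* Call $h\in C^\infty(J\times\mathbb X,\mathbb R)$ *admissible* if $\partial_t^mh(t,\cdot)$ is analytic on $\mathbb X$ for all $m\ge0$ and $t\in J$. For $\varphi\in\mathbb X$ set

$$\mathcal Lh=\partial_th+\partial_zh[N],\qquad \partial_\varphi h=\partial_zh[\varphi],\qquad h^\varphi(t,z)=h(t,z+\varphi).$$

These operations preserve admissibility, by the Leibniz rule, the analyticity of $F$ and the smoothness of $g$. Let $\mathcal H$ be the vector space of admissible $h$ such that $h(t,U(t))=0$ on $J$.

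*Step 1: $\mathcal H$ is invariant under $\mathcal L$ and $\partial_b$.* For $h\in\mathcal H$, the chain rule gives

$$\mathcal Lh(t,U(t))+s(t)\,\partial_bh(t,U(t))=0 .$$

Both $\mathcal Lh(t,U(t))$ and $\partial_bh(t,U(t))$ are $C^1$ in $t$, because $U$ is. If the second were nonzero somewhere, division would show that $s$ is $C^1$ on an interval. It therefore vanishes identically, and so does the first.

*Step 2: translations.* Consider the linear space

$$\mathcal T=\{\varphi\in\mathbb X:\partial_\varphi\mathcal H\subset\mathcal H\},$$

which contains $b$. Let $\varphi\in\mathcal T$ and $h\in\mathcal H$. All derivatives of the analytic function $\xi\mapsto h(t,U(t)+\xi\varphi)$ vanish at $\xi=0$. This function is thus zero on $\mathbb R$, and $h^\varphi\in\mathcal H$.

Combining this with Step 1, we find that $\mathcal H$ contains

$$\big(\mathcal L(h^{-\varphi})\big)^\varphi(t,z)=\partial_th(t,z)+\partial_zh(t,z)[N(t,z+\varphi)].$$

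We subtract $\mathcal Lh$, add $\partial_\varphi h$, and evaluate on the trajectory to obtain

$$\partial_zh(t,U(t))\big[WF(U(t)+\varphi)-WF(U(t))\big]=0 .\tag{4.1}$$

*Step 3: saturation.* Apply (4.1) to $\xi\varphi$ and to $-\xi\varphi$, and take the difference. As $\xi\to\infty$,

$$F(U(t)+\xi\varphi)-F(U(t)-\xi\varphi)\to2\operatorname{sgn}\varphi$$

pointwise and boundedly on $K$. Dominated convergence, for the finite measure $\partial_zh(t,U(t))W$, gives

$$\partial_zh(t,U(t))[W\operatorname{sgn}\varphi]=0 .$$

This holds for all $h\in\mathcal H$ and $t\in J$, so $W\operatorname{sgn}\varphi\in\mathcal T$. Hence $\mathcal S_K\subset\mathcal T$.

Finally, take $h(t,z)=\ell(z)-\ell(U(0))$, which belongs to $\mathcal H$. For $\varphi\in\mathcal S_K$, the two assertions are $\partial_\varphi h\in\mathcal H$ and (4.1). ∎

For the rest of this section, both fields are separated. In particular, there is no point of $K$ at which all functions in $\mathcal S_K$ vanish. Let $E$ be the set of $x\in D$ for which there exist $\Psi x\in\tilde D$ and $\lambda(x)\ne0$ with

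$$\varphi(\Psi x)=\lambda(x)\varphi(x)\qquad\text{for all }\varphi\in\mathcal S_K.\tag{4.2}$$

Separation implies that $\Psi x$ and $\lambda(x)$ are unique, and that $\Psi$ is injective.

The set $E$ is closed, and $\Psi$ and $\lambda$ are continuous on it. To see this, let $x_n\in E$ converge to $x$, and pass to any subsequence along which $\Psi x_n$ converges. Using a function $\varphi$ with $\varphi(x)\ne0$, we see that $\lambda(x_n)$ converges too. The limits satisfy (4.2), and the limiting factor is nonzero because $\mathcal S_K$ vanishes nowhere. Uniqueness then gives continuity.

**Lemma 4.2 (Uniqueness of sigmoidal superpositions).** Let both fields be separated, and let $\kappa\in C(D)^*$, $\tilde\kappa\in C(\tilde D)^*$ and $z\in\mathbb X$. Suppose that

$$\int_Df(z+\varphi)\,d\kappa-\int_{\tilde D}\tilde f(z+\varphi)\,d\tilde\kappa\tag{4.3}$$

does not depend on $\varphi\in\mathcal S_K$. Then $\operatorname{supp}\kappa\subset E$, $\tilde\kappa=\Psi_\#(\operatorname{sgn}(\lambda)\kappa)$, and

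$$\tilde f\big(z(\Psi x)+\lambda(x)r\big)=\operatorname{sgn}(\lambda(x))\,f(z(x)+r),\qquad x\in\operatorname{supp}\kappa,\ r\in\mathbb R.\tag{4.4}$$

*Proof. Step 1: Fourier transform.* Let $G(\eta)=\int f'(r)e^{-i\eta r}dr$, and define $\tilde G$ likewise. Both functions are bounded and continuous, and $G(0)=\tilde G(0)=2$. Choose a dense sequence $(\varphi_j)$ in $\mathcal S_K$, and set $\Phi_n=(\varphi_1,\dots,\varphi_n)$. By compactness, some $\Phi_{n_0}$ has no zero on $K$.

Let $n\ge n_0$ and $\psi\in C_c^\infty(\mathbb R^n\setminus\{0\})$. Write $\psi(\zeta)=\int e^{i\zeta\cdot\xi}\chi(\xi)\,d\xi$, where $\chi$ is a Schwartz function with $\int\chi=\psi(0)=0$. For $a\in\mathbb R^n\setminus\{0\}$, the image of $\chi\,d\xi$ under $\xi\mapsto a\cdot\xi$ has characteristic function $\eta\mapsto\psi(\eta a)$, which lies in $C_c^\infty(\mathbb R_*)$. On $\mathbb R_*$, the distributional Fourier transform of $f$ is $G(\eta)/(i\eta)$. Therefore

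$$\int_{\mathbb R^n}f(r+a\cdot\xi)\chi(\xi)\,d\xi=\frac1{2\pi i}\int_{\mathbb R_*}\psi(\eta a)\,G(\eta)e^{i\eta r}\,\frac{d\eta}\eta .$$

Define a locally finite complex measure on $D\times\mathbb R_*$ by

$$d\nu(x,\eta)=G(\eta)e^{i\eta z(x)}\,d\kappa(x)\,\frac{d\eta}\eta,$$

and define $\tilde\nu$ on $\tilde D\times\mathbb R_*$ in the same way. We put $\varphi=\xi\cdot\Phi_n$ in (4.3) and integrate against $\chi$. The constant value of (4.3) contributes nothing, so

$$\int\psi(\eta\Phi_n(x))\,d\nu=\int\psi(\eta\Phi_n(x))\,d\tilde\nu.\tag{4.5}$$

*Step 2: matching the measures.* Let $Q(x,\eta)=(\eta\varphi_j(x))_j\in\mathbb R^{\mathbb N}$. This map is continuous. By separation, it is injective on each of $D\times\mathbb R_*$ and $\tilde D\times\mathbb R_*$. A point $(x,\eta)$ of the first set has the same image as a point of the second precisely when $x\in E$ and the second point is

$$\hat\Psi(x,\eta)=(\Psi x,\eta/\lambda(x)).$$

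For $\psi_0\in C_c^\infty(\mathbb R^{n_0}\setminus\{0\})$, the measures $\psi_0(\eta\Phi_{n_0})\nu$ and $\psi_0(\eta\Phi_{n_0})\tilde\nu$ are finite and compactly supported. By (4.5), their images under $Q$ have the same finite-dimensional marginals, so these images coincide.

Given a compact $B\subset D\times\mathbb R_*$, choose $\psi_0$ such that $\psi_0(\eta\Phi_{n_0})=1$ on $B$. Evaluating the two images on $Q(B)$ gives

$$\nu(B)=\tilde\nu\big(\hat\Psi(B\cap(E\times\mathbb R_*))\big).$$

The same argument applies with the fields exchanged. By regularity, $\nu$ is carried by $E\times\mathbb R_*$, and $\tilde\nu=\hat\Psi_\#\nu$. Since $G$ and $\tilde G$ do not vanish near $0$, the measure $\kappa$ is carried by the closed set $E$, and $\tilde\kappa=\Psi_\#\hat\kappa$ for some measure $\hat\kappa$ on $E$.

*Step 3: conclusion.* The substitution $\tilde\eta=\eta/\lambda$ turns the measure $d\tilde\eta/\tilde\eta$ into $\operatorname{sgn}(\lambda)\,d\eta/\eta$. The identity $\tilde\nu=\hat\Psi_\#\nu$ thus reads

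$$G(\eta)e^{i\eta z}\,\kappa=\operatorname{sgn}(\lambda)\,\tilde G(\eta/\lambda)\,e^{i\eta(z\circ\Psi)/\lambda}\,\hat\kappa .$$

This holds for every $\eta\in\mathbb R$, because both sides are continuous in $\eta$ when tested against a continuous function of $x$. Setting $\eta=0$ gives $\hat\kappa=\operatorname{sgn}(\lambda)\kappa$. By continuity in $x$, we then have

$$G(\eta)e^{i\eta z(x)}=\tilde G(\eta/\lambda(x))\,e^{i\eta z(\Psi x)/\lambda(x)},\qquad x\in\operatorname{supp}\kappa,\ \eta\in\mathbb R .$$

The two sides are the Fourier transforms in $r$ of $f'(z(x)+r)$ and of $|\lambda(x)|\tilde f'(z(\Psi x)+\lambda(x)r)$. These functions are therefore equal, and integration from $r=-\infty$ gives (4.4). ∎

**Theorem 4.3 (Identification from one recording).** Let two fields satisfy Hypotheses 3.1–3.3, and let both be separated and observable. If $y=\tilde y$ on $J$, then they are equivalent. If in addition $c=\delta_p$ and $\tilde c=\delta_{\tilde p}$, the equivalence has $\Psi p=\tilde p$, $\lambda=1$ and $\beta=0$.

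*Proof. Step 1: changes of units.* Let $\Sigma$ be the set of pairs $(\lambda,\beta)\in\mathbb R_*\times\mathbb R$ such that $\tilde f(\lambda r+\beta)=\operatorname{sgn}(\lambda)f(r)$ for all $r$.

Two distinct pairs with the same sign of $\lambda$ would make $f$ invariant under a nontrivial increasing affine map. A translation would make $f$ periodic. Any other such map, or its inverse, is a contraction, and would make $f$ constant. Both possibilities contradict $f(\pm\infty)=\pm1$, so $\Sigma$ has at most one element of each sign.

Let $E_0$ be the set of $x\in E$ for which there is $\beta(x)$ with $(\lambda(x),\beta(x))\in\Sigma$ and

$$\tilde u(\Psi x,t)=\lambda(x)u(x,t)+\beta(x),\qquad t\in J.\tag{4.6}$$

This set is closed, because $\Sigma$ is finite.

*Step 2: propagation along synapses.* Suppose that $\ell_1\in C(D)^*$ and $\ell_2\in C(\tilde D)^*$ are such that $\ell_1(u(t))-\ell_2(\tilde u(t))$ is constant. By Theorem 4.1, Lemma 4.2 applies with $\kappa=\ell_1W$, $\tilde\kappa=\ell_2\tilde W$ and $z=U(t)$, for every $t$.

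For $x\in\operatorname{supp}\kappa$, equation (4.4) says that

$$\big(\lambda(x),\ \tilde u(\Psi x,t)-\lambda(x)u(x,t)\big)\in\Sigma .$$

By Step 1, the second entry does not depend on $t$. Hence

$$\operatorname{supp}(\ell_1W)\subset E_0,\qquad \ell_2\tilde W=\Psi_\#\big(\operatorname{sgn}(\lambda)\,\ell_1W\big).\tag{4.7}$$

The choice $(\ell_1,\ell_2)=(c,\tilde c)$ gives $\operatorname{supp}(cW)\subset E_0$. For $x\in E_0$, equation (4.6) allows the choice $(\lambda(x)\delta_x,\delta_{\Psi x})$, which gives $\operatorname{supp}W_x\subset E_0$. By observability, $E_0=D$.

*Step 3: equivalence.* Exchanging the fields shows that $\Psi$ is onto, so it is a homeomorphism. The pair $(\lambda(x),\beta(x))$ is continuous and takes finitely many values on the connected space $D$, so it is constant.

The relations for the kernel, the firing rate and the stimulus profile follow from (4.7), the definition of $\Sigma$, and (4.2), respectively. Those for $v$ and $g$ follow on inserting (4.6) into (1.1).

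For point sensors, Theorem 4.1 gives $\varphi(p)=\varphi(\tilde p)$ for all $\varphi\in\mathcal S_K$. Thus $\Psi p=\tilde p$ and $\lambda=1$, and then $y=\tilde y$ forces $\beta=0$. ∎

## 5. Random kernels and posterior consistency

We now show that randomness in the kernel supplies both nondegeneracy conditions. Fix $D\subset\mathbb R^d$ and $\mu$ as in Hypothesis 3.1, and fix $b\ne0$ and $c\ne0$. The data $f,g,v$ may be random, provided that their realisations satisfy the standing hypotheses. They need not be independent of each other or of the kernel.

**Hypothesis 5.1 (Random kernel).** For some $\alpha\in(0,1]$,

$$w(x,x',\omega)=w_0(x,x')+\sum_{i,j\ge1}Y_{ij}(\omega)\,e_i(x)e_j(x'),$$

where:

1. $w_0\in C^\alpha(D,L^1(D,\mu))$, and the functions $e_i\in C^\alpha(D)$ span a dense subspace of $C(D)$;
2. the real random variables $Y_{ij}$ are independent and have densities;
3. $\sum_{i,j}|Y_{ij}|\,\|e_i\|_{C^\alpha}\|e_j\|_{L^1}<\infty$ almost surely.

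Here $C^\alpha$ denotes Hölder continuity. Gaussian or uniform coefficients with sufficiently fast decay are admissible, and the random part can be arbitrarily small. The expansion is an infinite-dimensional counterpart of the entrywise kernel perturbation used in the numerical example of [1].

**Theorem 5.2 (Almost sure identifiability).** Under Hypothesis 5.1, there is an event $\Omega_0$ of probability one on which the field is separated and observable. Consequently, for any stimulus satisfying Hypothesis 3.3, two realisations in $\Omega_0$ with the same recording are equivalent.

*Proof.* We shall use the following fact twice. A convergent series $a_0+\sum a_{ij}Y_{ij}$ with deterministic coefficients has a density as soon as one $a_{ij}$ is nonzero, and it is then almost surely nonzero.

*Step 1: observability.* Let $O\subset D$ be open and nonempty. In $(cW)(O)$, the coefficient of $Y_{ij}$ is $c(e_i)\int_Oe_j\,d\mu$. By density, this is nonzero for some $i,j$. Letting $O$ range over a countable base, we obtain $\operatorname{supp}(cW)=D$ almost surely.

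*Step 2: infinitely many firing patterns.* Set

$$\varphi_1=W\operatorname{sgn}b,\qquad \sigma_q=\operatorname{sgn}(\varphi_1-qb),\quad q\in\mathbb Q .$$

Each $W\sigma_q$ belongs to $\mathcal S$. Since $D$ has no isolated points, we can fix distinct points $x_1,x_2,\dots$ at which $b\neq0$. Put $\tau_l=\varphi_1(x_l)/b(x_l)$. For $l\ne l'$, the coefficient of $Y_{ij}$ in $\tau_l-\tau_{l'}$ is

$$\Big(\frac{e_i(x_l)}{b(x_l)}-\frac{e_i(x_{l'})}{b(x_{l'})}\Big)\int_De_j\operatorname{sgn}b\,d\mu ,$$

which is nonzero for some $i,j$. Hence the numbers $\tau_l$ are almost surely distinct.

Take finitely many of them. If rationals $q<q'$ enclose one value $\tau_l$ closely enough, then $\sigma_q-\sigma_{q'}$ equals $\pm2$ near $x_l$ and vanishes near the other chosen points. Since $\mu$ has full support, the functions $\sigma_q$ almost surely span an infinite-dimensional subspace of $L^1(D,\mu)$.

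*Step 3: reduction to countably many events.* Fix an integer $k>(2d+1)/\alpha$. For integers $i,n$ and rationals $q_1,\dots,q_k$, define vectors in $\mathbb R^n$ by

$$m^0=\Big(\int e_j\operatorname{sgn}b\,d\mu\Big)_{j\le n},\qquad m^l=\Big(\int e_j\sigma_{q_l}\,d\mu\Big)_{j\le n},\quad 1\le l\le k .$$

Let $B_{i,n,q}$ be the event that $m^0,\dots,m^k$ are linearly independent and that some $(x,x',\lambda)\in D\times D\times[-1,1]$ satisfies

$$e_i(x')\ne\lambda e_i(x),\qquad W\sigma_{q_l}(x')=\lambda W\sigma_{q_l}(x)\quad(1\le l\le k).\tag{5.1}$$

This event is measurable. Indeed, the first condition in (5.1) defines a countable union of deterministic compact sets, and on each of them the second asks that the minimum of a continuous random function vanish.

Suppose that the conclusion of Step 2 holds and that the field is not separated. Then $\delta_{x'}=\lambda\delta_x$ on $\mathcal S$ for some $x\ne x'$ and $|\lambda|\le1$. By density, $e_i(x')\ne\lambda e_i(x)$ for some $i$. By Step 2, we can choose the $q_l$ so that $\operatorname{sgn}b,\sigma_{q_1},\dots,\sigma_{q_k}$ are linearly independent. By density again, the vectors $m^0,\dots,m^k$ are then independent for large $n$. It therefore suffices to prove that each $B_{i,n,q}$ is null.

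*Step 4: each event is null.* We may assume $m^0\ne0$. Freeze all coefficients except $Y=(Y_{i1},\dots,Y_{in})$, and let $Y$ range over a hyperplane $Y\cdot m^0=\text{const}$. On this hyperplane $\varphi_1$ does not change, and hence neither do the $\sigma_{q_l}$ or the $m^l$. We can write

$$\big(W\sigma_{q_l}(x)\big)_{1\le l\le k}=R(x)+e_i(x)Z,\qquad Z=(Y\cdot m^l)_{1\le l\le k},$$

where $R:D\to\mathbb R^k$ is a fixed $\alpha$-Hölder function. If $m^0,\dots,m^k$ are independent, then $Y\mapsto Z$ is an affine surjection from the hyperplane onto $\mathbb R^k$. Condition (5.1) forces

$$Z=-\frac{R(x')-\lambda R(x)}{e_i(x')-\lambda e_i(x)} .$$

The right-hand side is a locally $\alpha$-Hölder function on a subset of $\mathbb R^{2d+1}$. Its range has Hausdorff dimension at most $(2d+1)/\alpha<k$, so it is Lebesgue null in $\mathbb R^k$.

Thus $B_{i,n,q}$ meets every such hyperplane in a null set. The vector $Y$ has a density and is independent of the frozen coefficients, so Fubini's theorem gives $\mathbb P(B_{i,n,q})=0$. The last assertion of the theorem follows from Theorem 4.3. ∎

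We next regard the law of the random data as a prior. Let $\Omega$ be a standard Borel space, on which $f,g,v$ are Borel maps into $C(\mathbb R)$, $C(J,C(D))$ and $C(D)$, respectively. Fix a rough stimulus, and suppose that we observe the pairs $(t_n,Z_n)$, where

$$Z_n=y(t_n,\omega)+\varepsilon_n,\qquad n\ge1 .$$

The times $t_n$ are uniform on $J$, and the errors $\varepsilon_n$ are centred Gaussians with a common variance. All are independent of each other and of $\omega$.

A Borel map $\mathcal Q$ from $\Omega$ to a Polish space is an *invariant quantity of interest* if it takes equal values on equivalent realisations. For a point sensor, we require this only for equivalences with $\lambda=1$ and $\beta=0$. Examples in that case are the normalised firing rate $f$, the spectral radius of $W$, and the hidden peak activity $t\mapsto\max_xu(x,t)$.

**Corollary 5.3 (Posterior consistency).** In this setting, assume Hypothesis 5.1, and let $\mathcal Q$ be an invariant quantity of interest. Almost surely, under the joint law of $\omega$ and the observations, the posterior law of $\mathcal Q$ given $(t_i,Z_i)_{i\le n}$ converges weakly to $\delta_{\mathcal Q(\omega)}$ as $n\to\infty$.

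*Proof.* See Appendix A. ∎

## 6. Recovering the shape of the cortex

Theorem 4.3 recovers the topology of the cortex. When the kernel is built from the geometry, one can also ask for the metric. Symmetric surfaces need not be separated, so this requires a different argument.

By a *closed surface* we mean a smooth, compact, connected Riemannian surface without boundary. It need not be orientable. Let $P_\tau=e^{\tau\Delta}$ be its heat semigroup, with kernel $q_\tau$. Fix a probability measure $\rho$ on $(0,\infty)$ with $\int\tau^{-1}d\rho(\tau)<\infty$, and set

$$k_M(x,x')=\int_0^\infty q_\tau(x,x')\,d\rho(\tau).$$

Since $0<q_\tau\le C(1+\tau^{-1})$, this kernel is continuous and positive. Its integral operator is $m(-\Delta)$, where $m(\zeta)=\int e^{-\tau\zeta}d\rho(\tau)$ is positive and strictly decreasing, with $m(0)=1$. Examples are the heat kernel and the kernel of $(1-\Delta)^{-3/2}$, which are the intrinsic versions of Gaussian and exponential connectivity.

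We shall use Varadhan's formula [23, Theorem 5.2.1]: on a closed surface,

$$-4\tau\log q_\tau(x,x')\to d(x,x')^2\quad\text{uniformly in }x,x'\text{ as }\tau\to0.\tag{6.1}$$

**Hypothesis 6.1 (Geometric field).** The cortex is a closed surface $M$ with its area measure. For some $p\in M$ and constants $a,a'>0$,

$$w=a\,k_M,\qquad b=a'\,k_M(\cdot,p),\qquad c=\delta_p .$$

No symmetry is imposed on $g$ or $v$.

**Theorem 6.2 (Shape of the cortex).** Let two fields satisfy Hypotheses 3.1–3.3 and 6.1 with the same $\rho$, and let $y=\tilde y$ on $J$. Suppose that one of the following holds:

(a) $M$ is homeomorphic to the sphere;

(b) the identity is the only germ of an isometry of $M$ fixing $p$.

Then there is an isometry $\Psi:M\to\tilde M$ with $\Psi p=\tilde p$. If, in addition, no nontrivial isometry of $M$ fixes $p$, then the fields are equivalent through $\Psi$, with $\lambda=1$ and $\beta=0$.

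Nothing is assumed about the topology or the symmetries of $\tilde M$.

The proof uses three lemmas. We work on $K=M\sqcup\tilde M$, where points in different components are at infinite distance. The first lemma turns the equality of the recordings into a geometric statement.

**Lemma 6.3 (Equidistant partition).** For two geometric fields with the same $\rho$ and the same recording, there is an equivalence relation $\sim$ on $K$, with closed classes, such that:

1. the algebra $\mathcal B$ of continuous functions that are constant on classes satisfies $\mathcal S_K\subset\mathcal B$, $W\mathcal B\subset\overline{\mathcal S_K}$ and $P_\tau\mathcal B\subset\mathcal B$ for all $\tau>0$;
2. every class meets both $M$ and $\tilde M$, and $\{p,\tilde p\}$ is a class;
3. $\operatorname{dist}(\cdot,C)\in\mathcal B$ for every class $C$.

*Proof. Step 1: an invariant algebra.* By Theorem 4.1, $\varphi(p)=\varphi(\tilde p)$ for all $\varphi$ in the uniform closure $\overline{\mathcal S_K}$. The function $W\operatorname{sgn}b=W1$ equals $a$ on $M$ and $\tilde a$ on $\tilde M$. Hence $a=\tilde a$, the constants belong to $\mathcal S_K$, and $W=a\,m(-\Delta)$ on all of $K$.

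Let $\varphi\in\mathcal S_K$, $n\ge1$ and $R>\|\varphi\|_\infty$. Then

$$\varphi^n=\frac{R^n+(-R)^n}2+\frac n2\int_{-R}^Rr^{n-1}\operatorname{sgn}(\varphi-r)\,dr .$$

Each $\varphi-r$ lies in $\mathcal S_K$. By Fubini's theorem, every measure that annihilates $\mathcal S_K$ also annihilates $W(\varphi^n)$, so $W(\varphi^n)\in\overline{\mathcal S_K}$. By polarisation, the powers $\varphi^n$ span the algebra $\mathcal A$ generated by $\mathcal S_K$.

Let $H$ be the closure of $\mathcal A$ in $L^2(K)$. Since $W:L^2(K)\to C(K)$ is bounded, we have

$$WH\subset\overline{\mathcal S_K}\subset H .$$

Set $\mathcal B=H\cap C(K)$. For $\psi\in\mathcal B$, approximation in $L^2$ gives first $\psi\mathcal A\subset H$, and then $\psi H\subset H$. Thus $\mathcal B$ is a closed unital subalgebra of $C(K)$. Write $x\sim x'$ if all functions in $\mathcal B$ agree at $x$ and $x'$. By the Stone–Weierstrass theorem, $\mathcal B$ consists of all continuous functions that are constant on the classes.

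The closed space $H$ is invariant under the compact self-adjoint operator $W$, and hence under its eigenprojections. These are the eigenprojections of $\Delta$, because $m$ is injective. Therefore $P_\tau\mathcal B\subset\mathcal B$, which completes property 1.

*Step 2: distances to classes.* Fix a class $C$, a point $x_0\in C$, and a dense sequence $(\psi_n)$ in $\mathcal B$. The function

$$\psi=\sum_n2^{-n}\min(1,|\psi_n-\psi_n(x_0)|)$$

belongs to $\mathcal B$ and has zero set $C$. For $\epsilon>0$, let $\chi_\epsilon=\max(\epsilon-\psi,0)\in\mathcal B$.

We have $W\chi_\epsilon(p)=W\chi_\epsilon(\tilde p)$, and both kernels are positive. The nonempty open set $\{\psi<\epsilon\}$ must therefore meet both components. By compactness, so does $C$.

Formula (6.1) implies

$$-4\tau\log P_\tau\chi_\epsilon(x)\to\operatorname{dist}(x,\{\psi<\epsilon\})^2\qquad\text{as }\tau\to0 .$$

The left-hand side is constant on classes. Letting $\tau\to0$ and then $\epsilon\to0$ proves property 3.

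*Step 3: the electrodes.* Let $h_\tau$ equal $a'q_\tau(\cdot,p)$ on $M$ and $\tilde a'q_\tau(\cdot,\tilde p)$ on $\tilde M$. Its projection onto the $\zeta$-eigenspace of $-\Delta$ is $e^{-\tau\zeta}/m(\zeta)$ times that of $b$. Hence $h_\tau\in\mathcal B$.

By (6.1), $\operatorname{dist}(\cdot,\{p,\tilde p\})$ is constant on classes, so $\{p,\tilde p\}$ is a union of classes. Since every class meets both components, it is a single class. ∎

We shall use property 3 in the following form:

$$\text{if }x\sim x'\text{ and }z\in K,\text{ then some }z'\sim z\text{ has }d(x',z')\le d(x,z).\tag{6.2}$$

A map is *class-preserving* if it sends each point to a point of the same class. The next lemma describes equidistant partitions in dimension one.

**Lemma 6.4 (Partitions of circles).** Let $S$ be a finite disjoint union of unit circles, partitioned into closed classes that each meet every circle. Suppose that the distance to any class is constant on each class. Then either $S$ is a single class, or all classes are finite. Moreover, if $e,e'$ lie in the same class, there is a class-preserving isometry $L$ from the circle of $e$ onto the circle of $e'$ with $Le=e'$.

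*Proof.* See Appendix A. ∎

Now let $C\subset K$ be a finite class, and let $r=\operatorname{dist}(\cdot,C)$. Let $S$ be the union of the unit tangent circles $S_x$, $x\in C$, and let $\gamma_e$ be the geodesic with initial velocity $e\in S$. Choose any $R>0$ for which the open balls $B(x,R)$, $x\in C$, are disjoint normal balls.

**Lemma 6.5 (Local isometries).** There is an equivalence relation $\approx$ on $S$, independent of $R$, such that:

1. if $r(\gamma_e(t))=t>0$, the class of $\gamma_e(t)$ is $\{\gamma_{e'}(t):e'\approx e\}$;
2. the relation $\approx$ satisfies the assumptions of Lemma 6.4;
3. if $L:S_x\to S_{x'}$ is a class-preserving isometry, extended linearly, then $\Psi_L=\exp_{x'}\circ L\circ\exp_x^{-1}$ is a class-preserving Riemannian isometry from $B(x,R)$ onto $B(x',R)$.

*Proof. Property 1.* Fix $t_0\in(0,R)$, and write $e\approx e'$ if $\gamma_e(t_0)\sim\gamma_{e'}(t_0)$. Suppose that $e\approx e'$ and $r(\gamma_e(t))=t$. By (6.2), some $z\sim\gamma_e(t)$ lies within distance $|t-t_0|$ of $\gamma_{e'}(t_0)$. Since $r\in\mathcal B$, we have $r(z)=t$.

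If $t\ge t_0$, follow $\gamma_{e'}$ up to time $t_0$, and then a shortest path to $z$. The resulting path from $C$ to $z$ has length at most $r(z)$. It is thus an unbroken geodesic, and $z=\gamma_{e'}(t)$.

If $t<t_0$, follow a shortest path from $C$ to $z$, and then one to $\gamma_{e'}(t_0)$. The total length is at most $t_0$. The only such path from $C$ to $\gamma_{e'}(t_0)$ is $\gamma_{e'}$, so again $z=\gamma_{e'}(t)$.

In both cases $\gamma_{e'}(t)\sim\gamma_e(t)$. In particular, $\approx$ depends on neither $t_0$ nor $R$.

Conversely, let $z\sim\gamma_e(t)$, and take $t_0<\min(t,R)$. By (6.2), $z$ lies within distance $t-t_0$ of a point equivalent to $\gamma_e(t_0)$. That point has $r=t_0$, so it is $\gamma_{e'}(t_0)$ for some $e'\approx e$. The first of the two arguments above gives $z=\gamma_{e'}(t)$.

*Property 2.* The classes of $\approx$ are closed. For $0<t<R$, one point of $C$ is at distance $t$ from the class of $\gamma_e(t)$, and hence all points of $C$ are. So the class of $e$ meets every circle.

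For $e,e'$ in the same circle, $d(\gamma_e(t),\gamma_{e'}(t))/t\to|e-e'|$ uniformly as $t\to0$. For different circles this ratio tends to infinity. Consequently, the distance from $\gamma_e(t)$ to the class of $\gamma_{e_1}(t)$, divided by $t$, tends to the chordal distance from $e$ to the class of $e_1$ within the circle of $e$. By Lemma 6.3, this limit depends only on the class of $e$. The same is then true of the angular distance.

*Property 3.* In polar coordinates about a point of $C$, the metric is $dt^2+j(t,e)^2d\theta^2$. Here $j(t,e)/t\to1$ as $t\to0$, and

$$\Delta r(\gamma_e(t))=\partial_t\log j(t,e),\qquad0<t<R .$$

The functions $(P_\tau r-r)/\tau$ belong to $\mathcal B$. As $\tau\to0$, they converge to $\Delta r$ at every point near which $r$ is smooth, because by (6.1) the heat kernel has mass $o(\tau)$ outside any neighbourhood of that point.

Hence $e\approx e'$ implies $\partial_t\log j(t,e)=\partial_t\log j(t,e')$ on $(0,R)$, and so $j(t,e)=j(t,e')$. Therefore $\Psi_L$ preserves the metric. It preserves classes by property 1. ∎

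*Proof of Theorem 6.2.* We apply Lemma 6.5 to the class $C=\{p,\tilde p\}$, and treat the two alternatives of Lemma 6.4 in turn.

*Step 1: all directions are equivalent.* In this case all rotations about $p$ are local isometries. Thus (b) fails, and $M$ is a sphere.

Let $R=\max_Kr$. Some geodesic satisfies $r(\gamma_e(R))=R$, and by property 1 of Lemma 6.5 they all do. Hence $B(p,R)$ and $B(\tilde p,R)$ are normal balls, dense in $M$ and $\tilde M$. Their complements are the closed curves $e\mapsto\gamma_e(R)$. By property 3, the two balls are isometric and rotationally symmetric, with a common function $j(t)$. Both curves have constant speed $j(R)$.

If $j(R)>0$, the curve in $M$ is immersed, so it contains a simple closed curve. This curve avoids the connected dense set $B(p,R)$, which contradicts the Jordan curve theorem. Therefore $j(R)=0$, and both curves are single points.

Removing a point does not change the length metric of a surface. The isometry between the balls thus extends to a distance-preserving bijection $M\to\tilde M$. This is a Riemannian isometry by the Myers–Steenrod theorem, and it maps $p$ to $\tilde p$.

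*Step 2: finite classes give a covering.* Suppose now that the classes of directions are finite. Every point of $K$ is reached from $\{p,\tilde p\}$ by a minimising geodesic. By property 1 of Lemma 6.5, every class in $K$ is then finite. We may therefore apply that lemma to the class $C$ of an arbitrary point $x\in M$, and the resulting classes of directions are again finite.

Let $\mathcal G_x$ be the set of maps $\Psi_L:B(x,R)\to B(x',R)$, where $x'\in C\cap\tilde M$ and $L$ is class-preserving. This set is finite, because $L$ is determined by the image of one direction and a choice of orientation. By Lemmas 6.3–6.5, it is nonempty and has the following property:

$$\text{if }z\in B(x,R),\ z'\in\tilde M\text{ and }z\sim z',\text{ then }z'=\Psi_Lz\text{ for some }\Psi_L\in\mathcal G_x.\tag{6.3}$$

Let $\sigma:O\to\tilde M$ be any class-preserving local isometry, defined on a connected open set $O\subset B(x,R)$. By (6.3), the finitely many closed sets $\{\sigma=\Psi_L\}$ cover $O$, so one of them has nonempty interior. Local isometries of a connected manifold that agree on an open set agree everywhere. Hence $\sigma$ is the restriction of exactly one element of $\mathcal G_x$.

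Let $\mathcal G$ be the space of germs of class-preserving local isometries from $M$ to $\tilde M$. We have shown that, over $B(x,R)$, this space is a disjoint union of sheets indexed by $\mathcal G_x$. Thus $\mathcal G\to M$ is a covering map.

*Step 3: a global isometry.* In case (a) the covering is trivial, because $M$ is simply connected. In case (b) it has one sheet, because two germs over $p$ both send $p$ to $\tilde p$, and so differ by a germ of an isometry fixing $p$.

In either case, each sheet defines a class-preserving local isometry $\Psi:M\to\tilde M$. By compactness, $\Psi$ is a Riemannian covering. Since $\{p,\tilde p\}$ is a class, $\Psi^{-1}(\tilde p)=\{p\}$. The covering therefore has degree one, and $\Psi$ is an isometry.

*Step 4: the remaining data.* Suppose that no nontrivial isometry of $M$ fixes $p$. This excludes the situation of Step 1, in which the rotations about $p$ extend to $M$. It also implies that $\mathcal G$ has only one sheet. By (6.3), the classes are then the pairs $\{x,\Psi x\}$.

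Hence $\mathcal B$ restricts onto $C(M)$ and onto $C(\tilde M)$. Since $W\mathcal B\subset\overline{\mathcal S_K}$, the closures of $\mathcal S$ and $\tilde{\mathcal S}$ contain all Laplace eigenfunctions, whose span is uniformly dense. Both fields are therefore separated. They are observable because their kernels are positive.

Theorem 4.3 now applies. The map defined by (4.2) is the isometry $\Psi$, because $\mathcal S_K\subset\mathcal B$. ∎

**Example 6.6 (Torus and Klein bottle).** Let $M=\mathbb R^2/\mathbb Z^2$. Let $\tilde M$ be the flat Klein bottle obtained from the group generated by

$$(x_1,x_2)\mapsto(x_1+1,x_2),\qquad(x_1,x_2)\mapsto(-x_1,x_2+1).$$

Place both electrodes at the origin, use the same $a$, $a'$ and $f$, and set $g=v=0$.

The orbit of the origin is $\mathbb Z^2$ for both groups, so $b$ and $\tilde b$ lift to the same function on the plane. The two solutions then lift to bounded solutions of the same planar equation, with synaptic operator $a\,m(-\Delta)$. By uniqueness the lifts coincide, and $y=\tilde y$ for every stimulus.

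Both fields are observable, yet their cortices are not homeomorphic. Hence one can drop neither the alternative (a)–(b) from Theorem 6.2, nor separation from Theorem 4.3.

## 7. Conclusions

For analytic sigmoids and background inputs that are smooth in time, the response of a neural field to one rough stimulus is far more informative than linear theory suggests. Among separated and observable fields, it determines all four data of [1] and the topology of the cortex, up to equivalence. The random kernels of Section 5 belong to this class almost surely, so the associated Bayesian problem is consistent. For mixtures of heat kernels, the response determines the intrinsic geometry of any spherical cortex, including symmetric ones.

The proofs use repeated differentiation and analytic continuation, and we expect reconstruction from a short trial to be severely ill-conditioned. Corollary 5.3 holds for almost every realisation of the prior, and it comes with no rate. Hypothesis 5.1 requires an infinite expansion, so it does not cover finite-dimensional noise. We also do not know whether Theorem 6.2 has an analogue for kernels that depend on Euclidean distance in $\mathbb R^3$, or for sign-changing geometric kernels.

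## Appendix A. Additional proofs

*Proof of Corollary 5.3.* We follow Doob's martingale argument [24]. The map $\omega\mapsto y(\cdot,\omega)\in C(J)$ is Borel, because the solution is the pointwise limit of Borel Picard iterates, as in [1, Theorem 4.2].

Let $\mathcal F_n$ be generated by the first $n$ observations, and let $\mathcal F_\infty$ be generated by all of them. For rational $\tau\in J$, the law of large numbers gives

$$\frac Tn\sum_{i\le n}Z_i1_{\{t_i\le\tau\}}\to\int_0^\tau y(t)\,dt\quad\text{almost surely}.$$

These integrals generate the Borel $\sigma$-algebra of $C(J)$. Hence $y$ is $\mathcal F_\infty$-measurable, up to null sets.

We may take $\Omega_0$ to be Borel. Let $O$ be an open set in the target space of $\mathcal Q$. By Theorems 4.3 and 5.2, the images under $y$ of $\Omega_0\cap\{\mathcal Q\in O\}$ and $\Omega_0\cap\{\mathcal Q\notin O\}$ are disjoint. They are analytic sets, so by Lusin's separation theorem [25, Theorem 14.7] some Borel set contains the first and misses the second.

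It follows that $\{\mathcal Q\in O\}$ belongs to $\mathcal F_\infty$, up to a null set. Martingale convergence gives

$$\mathbb P(\mathcal Q\in O\mid\mathcal F_n)\to1_{\{\mathcal Q\in O\}}\quad\text{almost surely}.$$

Letting $O$ range over a countable base proves the claim. ∎

*Proof of Lemma 6.4.* The case of a single class is immediate, so suppose that there are several. Let $\delta(e,e')$ be the distance from $e$ to the class of $e'$. By assumption, this is the distance between the two classes. It is therefore symmetric and 1-Lipschitz in each variable, and it attains a maximum $l>0$ at some pair of classes $C_0,C_1$. We lift each circle to a line, which does not change distances to classes.

Let $z\in C_0$. The interval $(z-l,z+l)$ misses $C_1$. For small $t>0$, maximality of $l$ shows that $z-t$ lies within distance $l$ of $C_1$. Hence $C_1$ meets $[z-l-t,z-l]$. Since $C_1$ is closed, $z-l\in C_1$, and similarly $z+l\in C_1$. The same holds with $C_0$ and $C_1$ exchanged.

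Each line is thus tiled by intervals of length $l$, whose endpoints alternate between $C_0$ and $C_1$. We parametrise each tile by the distance $t\in[0,l]$ to $C_0$. Equivalent points have the same parameter.

Suppose that two tiles have equivalent points at some $t\in(0,l)$. For $t'$ close to $t$, equidistance shows that the second tile contains a point equivalent to the point $t'$ of the first. This point must have parameter $t'$. The set of parameters at which the tiles are equivalent is thus open in $(0,l)$, and it is closed because $\delta$ is continuous. So two tiles are either pointwise equivalent, in which case we say that they have the same *type*, or they have no equivalent interior points.

Every point of $C_0\cup C_1$ is at distance $l/2$ from the class of the midpoint of any tile. It is therefore adjacent to a tile of every type. Consequently there is either one type, or there are two types which alternate.

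On each line, choose an arclength coordinate $\theta$ such that $0\in C_0$ and $[0,l]$ is a tile of the first type. Two points, on the same line or on different lines, are then equivalent exactly when

$$\theta'\equiv\pm\theta\pmod{2l}\quad\text{(one type)},\qquad\theta'\equiv\theta\pmod{2l}\quad\text{(two types)}.$$

The classes on the circles are therefore finite. The required isometries are induced by $\theta\mapsto\pm\theta+2nl$ in the first case, and by $\theta\mapsto\theta+2nl$ in the second, with $n\in\mathbb Z$. ∎

## References

[1] D. Avitabile, F. Cavallini, S. Dubinkina and G. J. Lord, *Neural field equations with random data*, arXiv:2505.16343, 2025.

[2] D. Avitabile, F. Cavallini, S. Dubinkina and G. J. Lord, *Stochastic collocation schemes for neural field equations with random data*, arXiv:2505.16443, 2025.

[3] S. Amari, *Dynamics of pattern formation in lateral-inhibition type neural fields*, Biol. Cybernet., 27 (1977).

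[4] R. Potthast and P. beim Graben, *Inverse problems in neural field theory*, SIAM J. Appl. Dyn. Syst., 8 (2009).

[5] L. Brivadis, A. Chaillet and J. Auriol, *Online estimation of Hilbert–Schmidt operators and application to kernel reconstruction of neural fields*, IEEE Conference on Decision and Control, 2022.

[6] A. M. Annabi, D. Prandi, J.-B. Pomet and L. Sacchelli, *Activity estimation via distributed measurements in an orientation sensitive neural fields model of the visual cortex*, arXiv:2403.01906, 2024.

[7] D. Avitabile, G. J. Lord and K. Meddouni, *State and parameter estimation for a neural model of local field potentials*, arXiv:2512.07842, 2025.

[8] F. Albertini and E. D. Sontag, *For neural networks, function determines form*, Neural Networks, 6 (1993).

[9] C. Fefferman, *Reconstructing a neural net from its output*, Rev. Mat. Iberoam., 10 (1994).

[10] V. Vlačić and H. Bölcskei, *Neural network identifiability for a family of sigmoidal nonlinearities*, arXiv:1906.06994, 2019.

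[11] M. Vanelli and J. M. Hendrickx, *Local identifiability of networks with nonlinear node dynamics*, arXiv:2412.08472, 2024.

[12] M. Kac, *Can one hear the shape of a drum?*, Amer. Math. Monthly, 73 (1966).

[13] P. Buser, J. Conway, P. Doyle and K.-D. Semmler, *Some planar isospectral domains*, Int. Math. Res. Not., 1994.

[14] Y. Kurylev, M. Lassas and G. Uhlmann, *Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations*, Invent. Math., 212 (2018).

[15] L. Tzou, *Determining Riemannian manifolds from nonlinear wave observations at a single point*, Inverse Problems, 39 (2023).

[16] H. J. Sussmann, *Single-input observability of continuous-time systems*, Math. Systems Theory, 12 (1979).

[17] P. Friz and A. Shekhar, *Doob–Meyer for rough paths*, Bull. Inst. Math. Acad. Sin. (N.S.), 8 (2013).

[18] A. A. Agrachev and A. V. Sarychev, *Navier–Stokes equations: controllability by means of low modes forcing*, J. Math. Fluid Mech., 7 (2005).

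[19] E. D. Sontag and H. J. Sussmann, *Complete controllability of continuous-time recurrent neural networks*, Systems Control Lett., 30 (1997).

[20] G. Cybenko, *Approximation by superpositions of a sigmoidal function*, Math. Control Signals Systems, 2 (1989).

[21] R. A. E. Mendes and M. Radeschi, *Laplacian algebras, manifold submetries, and the inverse invariant theory problem*, Geom. Funct. Anal., 30 (2020).

[22] C. Lange, *Orbifolds from a metric viewpoint*, Geom. Dedicata, 209 (2020).

[23] E. P. Hsu, *Stochastic Analysis on Manifolds*, American Mathematical Society, 2002.

[24] J. L. Doob, *Application of the theory of martingales*, in Le Calcul des Probabilités et ses Applications, CNRS, 1949.

[25] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
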